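# Deep Convolutional Networks Learn Polynomials of Arbitrarily High Degree Before Any Linear Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Xiao, Adlam and Pennington (2020) proved that a two-layer network begins training by learning a linear model, and suggested that the same holds for deep convolutional networks. We show that this extension fails and that the order of learning can be reversed. Take their convolutional architecture at infinite width, with $L$ ReLU layers, a fixed filter size and Gaussian inputs of dimension $d\gtrsim L$. For every fixed $j$ and large $L$, gradient descent learns a polynomial of pure degree $2j$ in time $dL^{2j}$. It makes no progress on any linear function before time $d\exp((\log L)^{3-o(1)})$. The cause is that the linear coefficient of the Neural Tangent Kernel equals $d^{-1}\exp(-(\log L)^{3-o(1)})$, which we prove with matching upper and lower bounds. At a depth $d^{o(1)}$, linear functions already require superpolynomially many samples, however long the network is trained. The results hold for every symmetric subgaussian distribution of independent nonzero pixels except the hypercube, which is the one case Hu et al. analyzed.

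## 1 Introduction

A common explanation for the generalization of overparameterized networks is that gradient descent fits simple functions first. Nakkiran et al. (2019) found experimentally that the first function fitted is often close to linear. Hu et al. (2020) proved this for two-layer fully-connected networks with any standard activation. Up to time of order $d\log d$, such a network follows a model that is linear in the input $x\in\mathbb R^d$ and in one feature of $\|x\|$.

They also argued that the phenomenon survives depth and convolution. Besides experiments, they proved that the infinite-width Neural Tangent Kernel (NTK) of a convolutional neural network (CNN) is close to a linear kernel in spectral norm. That result, their Proposition 4.1, assumes one convolutional layer, large filters, the erf activation and inputs uniform on $\{\pm1\}^d$. They left the general extension open.

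We prove that no such general extension exists. Our example is the plain ReLU CNN with variance-preserving initialization, on inputs that satisfy their data assumption. Given labels
$$y=\text{linear function}+\text{a suitable polynomial of arbitrarily high degree},$$
a deep enough network learns the polynomial and ignores the linear function. The required depth is a constant independent of $d$, so this happens inside the early phase that Hu et al. consider.

The mechanism is a local version of their norm feature. A CNN sees the norm of every patch. Differences between the patch norms of two inputs keep their hidden representations from aligning, and each misaligned layer erases some information about the signs of the pixels. We determine the resulting rate of decay. It is faster than any power of the depth, but only quasi-polynomial. On the hypercube all patches have the same norm and the decay is at most polynomial.

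**Related work.** For dot-product kernels on a high-dimensional sphere, polynomials are learned in order of degree (Ghosh et al., 2022). Spectra of convolutional kernels have been computed on the hypercube (Misiakiewicz and Mei, 2022) and for normalized pixels or patches (Geifman et al., 2022; Xiao, 2022; Cagnetta et al., 2023). In those settings a localized function of high degree can precede a spread-out function of lower degree. The normalization removes the effect studied here, which delays even the function $x\mapsto x_0$.

The closest work at large depth is by Xiao et al. (2020) and Hayou et al. (2019). The former find that CNNs without pooling behave essentially like fully-connected networks. The latter prove that the NTK degenerates exponentially fast away from critical initialization and only polynomially fast at it. For critical CNNs they assume that first-layer covariances do not depend on position. Both works fix the input size as the depth grows. Our network is critically initialized, and its input is longer than its receptive field. To our knowledge, neither the superpolynomial decay nor the reversed order of learning was known.

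Several of our tools are borrowed. Signal propagation in CNNs was described by random walks and Fourier modes by Luo et al. (2016) and Xiao et al. (2018). Survival of a walk in a random, time-dependent potential is a classical subject (see Drewitz et al., 2012). We use the smoothing method of Esseen (1966), an elementary bound on exponential sums in the spirit of Turán (1984), and the link between entropy and small-ball probabilities (Kuelbs and Li, 1993). We prove the versions we need.

**Paper organization.** Section 2 fixes notation. Section 3 states the results for deep CNNs. Section 4 shows that the linear approximation also fails with one layer and large filters. Section 5 concludes. The appendices contain all proofs.

## 2 Preliminaries

**Notation.** Pixels are indexed modulo $d$. Products, powers and inequalities of vectors are entrywise, and $e_k$ is a standard basis vector. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input distribution. For matrices, $\|\cdot\|$ is the spectral norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the filter size and the pixel distribution. "With high probability" means with probability at least $0.99$.

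**Recap of infinite-width training.** Let $K$ be the limiting NTK of a network whose initial output has been subtracted (Jacot et al., 2018). On samples $(x^{(i)},y_i)_{i\le n}$, infinite-width gradient descent on the squared loss is
$$f_0=0,\qquad f_{t+1}=f_t-\frac\eta n\sum_{i=1}^n\big(f_t(x^{(i)})-y_i\big)K(x^{(i)},\cdot).\tag{1}$$
All our statements about training concern (1), and we call $\eta t$ the time. We write $\mathbf K$ for the $n\times n$ kernel matrix, $\mathcal H$ for the reproducing kernel Hilbert space, and $Tf(x)=\mathbb E_{\tilde x}[K(x,\tilde x)f(\tilde x)]$. On the population loss, $\langle f,Tf\rangle$ is the initial rate of decrease of the loss when the target is $f$.

## 3 Deep Convolutional Neural Networks

We stack $L$ copies of the convolutional layer of Hu et al., with $m$ channels, filter size $q\ge2$, circular padding, and no pooling or biases:
$$z^1_r=\frac{w^1_r*x}{\sqrt q},\qquad z^{l+1}_r=\frac1{\sqrt{qm}}\sum_{r'=1}^m w^{l+1}_{rr'}*\phi(z^l_{r'}),\qquad f(x)=\frac1{\sqrt{md}}\sum_{r=1}^m v_r^\top\phi(z^L_r).$$
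Here $(w*x)_k=\sum_{a=0}^{q-1}w_ax_{k+a}$ and $\phi=\sqrt2\,\mathrm{ReLU}$. All weights are initialized from $\mathcal N(0,1)$ and trained.

The NTK as $m\to\infty$ is given by a standard recursion (Cho and Saul, 2009; Arora et al., 2019). Define
$$(Av)_k=\frac1q\sum_{a=0}^{q-1}v_{k+a},\qquad \kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
For inputs $x,\tilde x$ with nonzero entries, the *local energies* are $s^l=A^l(x^2)$ and $\tilde s^l=A^l(\tilde x^2)$. Put $g^l=\sqrt{s^l\tilde s^l}$. Starting from $\Gamma^0=\Theta^0=x\tilde x$, set
$$\Sigma^l=A\Gamma^{l-1},\qquad \rho^l=\Sigma^l/g^l,\qquad \Gamma^l=g^l\kappa(\rho^l),\qquad \Theta^l=\Gamma^l+\kappa'(\rho^l)\,A\Theta^{l-1}.\tag{2}$$
Then $K(x,\tilde x)=\frac1d\sum_k\Theta^L_k$.

**Assumption 3.1 (input distribution).** The pixels $x_a$ are i.i.d., symmetric, subgaussian and almost surely nonzero, with $\mathbb Ex_a^2=1$ and $\operatorname{Var}(x_a^2)>0$.

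This is a special case of the assumption of Hu et al., and it includes $\mathcal N(0,I_d)$. The variance condition excludes only the hypercube. Throughout this section $q$ is fixed, $L$ exceeds a large constant, and $d\ge3qL$.

### 3.1 The Learning Speed of Linear Functions

Let $\lambda_{\rm lin}=\langle x_0,Tx_0\rangle$. By symmetry, $\langle\beta^\top x,T\beta^\top x\rangle=\lambda_{\rm lin}\|\beta\|^2$ for every $\beta$. Thus $\lambda_{\rm lin}$ is the coefficient of $x^\top\tilde x$ in the best linear approximation of $K$.

Our upper bound covers much more than linear functions. Let
$$\Pi f=f-\mathbb E\big[f\,\big|\,|x_0|,\dots,|x_{d-1}|\big]$$
be the part of $f$ that depends on signs, and let $\lambda_{\rm sgn}$ be the operator norm of $T\Pi$. Every odd function satisfies $\Pi f=f$.

**Theorem 3.1 (main theorem for the kernel).** *Under Assumption 3.1,*
$$\exp(-C\log^3L)\ \le\ d\lambda_{\rm lin}\ \le\ d\lambda_{\rm sgn}\ \le\ \varepsilon_L:=\exp\Big(-\frac{c\log^3L}{(\log\log L)^2}\Big).$$
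*Moreover, the infimum of $\|F\|_{\mathcal H}^2$ over all $F$ with $\Pr[\operatorname{sign}(x_0)F(x)\ge1]\ge0.9$ lies between $0.8\,d/\varepsilon_L$ and $d\exp(C\log^3L)$.*

*For inputs uniform on $\{\pm1\}^d$, in contrast, $d\lambda_{\rm lin}\ge L^{-C}$.*

The exponent $3$ is therefore exact, both for the initial speed on linear targets and for the margin with which the network can read the sign of one pixel.

#### 3.1.1 Proof Sketch of Theorem 3.1

Flipping one pixel perturbs (2). The perturbation travels through the layers as a random walk, which is killed at site $(l,k)$ with probability $\arccos(\rho^l_k)/\pi$. This angle is at least a constant times the spatial increment of $s^l/\tilde s^l$. That increment is typically of order $l^{-3/4}$, which is far from summable.

The walk therefore survives only if the local energies of two independent inputs happen to be nearly proportional along its route. Local energies solve a heat equation, so they are very smooth. At polynomial precision, each of roughly $\log L$ scales has roughly $\log L$ degrees of freedom. Matching one degree of freedom has probability $L^{-\Theta(1)}$. These three logarithms give the exponent. We prove the upper bound by a multiscale anti-concentration estimate and the lower bound by a covering argument.

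### 3.2 Lower Bounds on Time and Sample Size

**Theorem 3.2 (main theorem for linear targets).** *Under Assumption 3.1, let $|y_i|\le1$ and $\eta\le n/\|\mathbf K\|$.*

*(i) For every training set and every $t$, $\ \|\Pi f_t\|^2\le\varepsilon_L\,\eta t/d$.*

*(ii) Suppose the training inputs are i.i.d. and $nd\le\exp(L^{1/3})$. With high probability, for all labels and all $t$ simultaneously, $\ \|\Pi f_t\|^2\le\varepsilon_LL^8\,n/d$.*

For an odd target $y$ we have $\|f_t-y\|\ge\|y\|-\|\Pi f_t\|$. As long as these bounds are small, the network does essentially no better than the zero predictor. Together with Theorem 3.1, this locates the critical depth.

**Corollary 3.3 (critical depth).** *Fix $\delta>0$ and let $d\to\infty$. If $\log L\le(\log d)^{1/3-\delta}$, then $\lambda_{\rm lin}=d^{-1-o(1)}$. If $\log L\ge(\log d)^{1/3+\delta}$ and $n\le d^{O(1)}$, then in the setting of Theorem 3.2(ii), $\sup_t\|\Pi f_t\|\le d^{-\omega(1)}$ with high probability.*

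### 3.3 Learning High-Degree Polynomials First

The same network learns complicated functions of the local energies in polynomial time.

**Theorem 3.4 (main theorem for the order of learning).** *Under Assumption 3.1, fix $j\ge1$ and let $L$ be large enough depending on $j$. There is a polynomial $h$ of degree $2j$, with $\frac12\le\|h\|\le1$ and orthogonal to all polynomials of lower degree, such that the following holds.*

*Train on $n$ i.i.d. samples with labels $y=\beta^\top x+h(x)$, where $\|\beta\|\le1$, using $\eta\le1/(4L)$. For each $t$ with*
$$dL^{2j}\ \le\ \eta t\ \le\ \min\Big\{\frac d{L\varepsilon_L},\ \frac n{L^2}\Big\},$$
*we have with high probability*
$$\mathbb E_x\big[\min\{(f_t(x)-h(x))^2,1\}\big]\le C_jL^{-1/2}.$$

The truncated error is the one Hu et al. use to compare a network with its linear model. Take $L$ to be a large constant and $n\gtrsim d^{1+\alpha}$, as they do. For large $d$ the window is nonempty and lies within their horizon $cd\log d$. At these times the network has learned $h$ and omits $\beta^\top x$.

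## 4 Extension to Shallow Networks with Large Filters

One might hope that large filters restore the linear approximation. They do not, even with one layer.

**Proposition 4.1.** *Let $L=1$, $x\sim\mathcal N(0,I_d)$ and $2\le q\le d/7$. Then $\lambda_{\rm lin}\le2/d$. There is a space of quadratic polynomials of dimension $2\lfloor d/(2\pi q)\rfloor$, orthogonal to all linear functions and all functions of $\|x\|$, on which*
$$\langle h,Th\rangle\ge\frac{\|h\|^2}{13d}.$$
*Let $K'$ be any fixed kernel with $\mathbb EK'(x,x)^2=O(1)$ whose features are sums of a linear function and a function of $\|x\|$. If $n\ge Cd$, then $\|\mathbf K-\mathbf K'\|\ge cn/d$ with high probability. These constants do not depend on $q$.*

For erf on the hypercube, Hu et al. obtain the error $O(n/d^{1+\alpha})$ when $q\gtrsim d^{1/2+2\alpha}$. For ReLU on Gaussian inputs, the error is at least of the order of the linear kernel itself, even when their norm feature is included.

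## 5 Conclusion

The early linear phase does not extend to convolutional networks in general. With one ReLU layer, variations in local energy are learned at the same speed as linear functions. With many layers, polynomials of arbitrarily high degree come first.

Our results concern infinite width and one spatial dimension, as does the CNN result of Hu et al. The depth required by our constants is very large, and we make no claim about practical depths. For the squared loss we prove a lower bound on the learning time, but no matching upper bound. That question remains open, as do finite width and two-dimensional images.

# Appendices

Appendix A collects elementary facts. Appendix B proves the survival estimate behind the upper bound. Appendices C and D prove the results of Sections 3 and 4.

## A Additional Notation and Lemmas

**The function $\kappa$.** It is nonnegative, increasing and convex on $[-1,1]$. It satisfies $\kappa(1)=1$, $\kappa(-\rho)=\kappa(\rho)-\rho$ and $\kappa'(\cos\theta)=1-\theta/\pi$. For $\theta,\theta'\in[0,\pi]$ we have $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ and $|\cos\theta-\cos\theta'|\ge1-\cos(\theta-\theta')$. These give
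$$\tfrac14(1-\rho)^{3/2}\le\kappa(\rho)-\rho\le(1-\rho)^{3/2},\qquad|\kappa'(\rho)-\kappa'(\rho')|\le|\rho-\rho'|^{1/2}.\tag{3}$$
Since $\kappa''=1/(\pi\sqrt{1-\rho^2})$, the Taylor coefficients $\kappa_r$ are nonnegative, with $\kappa_0=1/\pi$ and $\kappa_r\ge cr^{-5/2}$ for even $r\ge2$.

**The kernel.** Cauchy–Schwarz gives $Ag^{l-1}\le g^l$. Hence $|\Gamma^l|\le g^l$ and $|\Theta^l|\le(l+1)g^l$. Also $\rho^l\ge0$ for $l\ge2$, and $K(x,x)=(L+1)\|x\|^2/d$.

By the Schur product theorem, every entry of each vector in (2) is a positive semidefinite kernel in $(x,\tilde x)$. In the semidefinite order, for each $r$,
$$K\succeq K^{\rm out}:=\frac1d\sum_k\Gamma^L_k\succeq\frac{\kappa_r}d\sum_kg^L_k(\rho^L_k)^r.\tag{4}$$
If $K\succeq K'$, then the space of $K'$ is contained in $\mathcal H$ and norms do not increase. In particular, $K\succeq F\otimes F/B$ implies $\|F\|_{\mathcal H}^2\le B$.

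**The walk.** A *step* is a uniform variable on $\{0,\dots,q-1\}$. Let $p_l$ be the law of a sum of $l$ independent steps, so that $s^l_k=\sum_ap_l(a-k)x_a^2$. Write $\hat v(\omega)=\sum_av_ae^{\mathrm ia\omega}$. Then $|\hat p_1(\omega)|\le e^{-c\omega^2}$ on $[-\pi,\pi]$, and $|\hat p_1(\omega)|\ge e^{-C\omega^2}$ near $0$. With $\nabla$ denoting the first difference, Fourier inversion and Parseval give
$$\|p_l\|_\infty\le Cl^{-1/2},\qquad\|\nabla p_l\|_\infty\le C/l,\qquad\|\nabla p_l\|_2^2\asymp l^{-3/2}.\tag{5}$$
Bernstein's inequality for subexponential variables then gives
$$\Pr\big[|s^l_k-1|>\tfrac12\big]+\Pr\big[|s^l_{k+1}-s^l_k|>l^{-1/2}\big]\le4e^{-c\sqrt l}.\tag{6}$$

Let $x^\flat$ be $x$ with the sign of pixel $0$ flipped. For any quantity in (2), and for $K$, let $\Delta$ denote its value at $(x,\tilde x)$ minus its value at $(x^\flat,\tilde x)$.

**Lemma A.1.** *We have $\lambda_{\rm sgn}^2\le\mathbb E(\Delta K)^2$. For $f\in\mathcal H$ we have $\|\Pi f\|^2\le\lambda_{\rm sgn}\|f\|_{\mathcal H}^2$.*

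*Proof.* The kernel depends only on $x^2$, $\tilde x^2$ and $x\tilde x$, so $T$ commutes with each sign flip. It therefore preserves each space $V_S$ of functions that are odd in the pixels of $S$ and even in the others. The range of $\Pi$ is the orthogonal sum of the $V_S$ with $S\ne\emptyset$. By shift invariance we may assume $0\in S$. For $f\in V_S$,
$$\langle f,Tf\rangle=\tfrac12\mathbb E[f(x)f(\tilde x)\Delta K]\le\|f\|^2\big(\mathbb E(\Delta K)^2\big)^{1/2}.$$
For the second claim,
$$\|\Pi f\|^2=\langle f,T\Pi f\rangle_{\mathcal H}\le\|f\|_{\mathcal H}\langle\Pi f,T\Pi f\rangle^{1/2}\le\|f\|_{\mathcal H}\lambda_{\rm sgn}^{1/2}\|\Pi f\|.\qquad\square$$

**Lemma A.2.** *Let $\eta\le n/\|\mathbf K\|$ and $\tau=\eta t$. The training predictions of (1) are $Sy$, where $S=I-(I-\eta\mathbf K/n)^t$ satisfies $0\preceq S\preceq I$. For $v\in\mathbb R^n$, and for $F\in\mathcal H$ with vector of training values $\mathbf F$,*
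$$\|f_t\|_{\mathcal H}^2\le\frac{\|y\|^2}n\min\Big\{\tau,\frac n{\lambda_{\min}(\mathbf K)}\Big\},\qquad\frac{\|Sv\|^2}n\le\frac{\tau\,v^\top\mathbf Kv}{n^2},\qquad\frac{\|(I-S)\mathbf F\|^2}n\le\frac{\|F\|_{\mathcal H}^2}\tau.$$

*Proof.* The coefficients of $f_t$ are $\varphi(\mathbf K/n)y/n$, where $\varphi(\mu)=\eta\sum_{i<t}(1-\eta\mu)^i$. Also $\mathbf F=\mathbf K^{1/2}u$ for some $\|u\|\le\|F\|_{\mathcal H}$. Diagonalize $\mathbf K$. For $0\le\eta\mu\le1$, use respectively $\mu\varphi^2\le\varphi\le\min\{\tau,1/\mu\}$, $(\mu\varphi)^2\le\tau\mu$, and $\mu(1-\eta\mu)^{2t}\le1/\tau$. $\square$

## B General Result on the Survival of a Random Walk

In this appendix $x$ and $\tilde x$ are independent sequences indexed by $\mathbb Z$ and satisfying Assumption 3.1. Define
$$\alpha^l=\arccos\big(Ag^{l-1}/g^l\big),\qquad P_lv=(1-\alpha^l/\pi)\,Av,\qquad P_{i,l}=P_lP_{l-1}\cdots P_{i+1}.$$
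These objects depend only on the magnitudes of the pixels. Each $P_l$ preserves nonnegativity and does not increase $\|\cdot\|_1$.

Let $Z(k,\ell)=\|P_{\ell,\ell^2}e_k\|_1$. If $Y$ is the walk that starts at $Y_\ell=k$ and subtracts one step per layer, then
$$Z(k,\ell)=\mathbb E_Y\prod_{l=\ell+1}^{\ell^2}\big(1-\alpha^l_{Y_l}/\pi\big).$$

**Theorem B.1.** *For large $\ell$, $\ \mathbb EZ(k,\ell)\le\exp\big(-c\log^3\ell/(\log\log\ell)^2\big)$.*

*Proof.* By shift invariance take $k=0$. Call $x$ *regular* if $s^l_k\in[\frac12,\frac32]$ and $|s^l_{k+1}-s^l_k|\le l^{-1/2}$ whenever $\ell\le l\le\ell^2$ and $|k|\le2q\ell^2$. By (6), both inputs are regular except with probability $C\ell^4e^{-c\sqrt\ell}$.

Put $w^l_k=s^l_k\tilde s^l_{k+1}-s^l_{k+1}\tilde s^l_k$. Keeping one term of Lagrange's identity gives
$$(g^{l+1}_k\sin\alpha^{l+1}_k)^2=(As^l)_k(A\tilde s^l)_k-(Ag^l)_k^2\ge q^{-2}\Big(\sqrt{s^l_k\tilde s^l_{k+1}}-\sqrt{s^l_{k+1}\tilde s^l_k}\Big)^2.$$
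Hence, for regular inputs and at all sites used below,
$$\alpha^{l+1}_k\ge c|w^l_k|.\tag{7}$$

Set
$$\Lambda=\lceil\log^2\ell\rceil,\quad J=\Big\lfloor\frac{\log\ell}{2\log\Lambda}\Big\rfloor,\quad N=\Big\lfloor\frac{\log\ell}{128\log\Lambda}\Big\rfloor,\quad\delta=\ell^{-1/8},\quad l_j=\ell\Lambda^j.$$
For $1\le j\le J$, *block* $j$ consists of the layers $l_j\le l<2l_j$. All these layers are below $2\ell^{3/2}$. Define
$$W_l=\{k:|k-\mathbb EY_{l+1}|\le\Lambda\sqrt l\},\qquad B_l=\{k\in W_l:|w^l_k|\le\delta l^{-3/4}\}.$$
Call layer $l$ *flat* if $|B_l|\ge\sqrt l/\Lambda$.

**Step 1: a block with no flat layer kills the walk.** Fix regular inputs and suppose block $j$ has no flat layer. The block contains at least $c\Lambda^2$ disjoint stretches of $b=\lceil C_1l_j/\Lambda^2\rceil$ consecutive layers.

Condition on the walk up to the start of a stretch. By (5), the expected number of its layers with $Y_{l+1}\in B_l$ is at most
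$$\frac{\sqrt{2l_j}}\Lambda\sum_{r=1}^b\frac C{\sqrt r}\le\frac b4,$$
provided $C_1$ is a large constant. With conditional probability at least $\frac12$, the stretch therefore has $b/2$ or more layers with $Y_{l+1}\notin B_l$. Some stretch has this property except with probability $2^{-c\Lambda^2}$.

By Hoeffding's inequality, $Y_{l+1}\in W_l$ throughout the block except with probability $2\ell^2e^{-c\Lambda^2}$. When both events hold, (7) gives
$$\sum_l\alpha^l_{Y_l}\ge cb\delta l_j^{-3/4}\ge c\ell^{1/8}/\Lambda^2.$$
Thus $Z(0,\ell)\le e^{-c\log^4\ell}$ for these inputs. It remains to bound the probability that every block contains a flat layer. From now on we fix a regular $\tilde x$ and let $x$ be random, with no conditioning.

**Step 2: reduction to fixed sites.** There are at most $\ell^{2J}$ ways to choose a layer $t_j$ in each block. Fix one choice. Call an $N$-tuple in $W_l^N$ *separated* if its entries are at distance at least $\sqrt l/\Lambda^2$ from each other.

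Each site excludes at most $3\sqrt l/\Lambda^2$ sites, and $N\le\Lambda/6$. So if $l$ is flat, $B_l^N$ contains at least $(\sqrt l/(2\Lambda))^N$ separated tuples. Also $|W_l|\le3\Lambda\sqrt l$. Markov's inequality for the number of choices of one such tuple in each layer $t_j$ gives
$$\Pr[\text{all }t_j\text{ are flat}]\le(6\Lambda^2)^{NJ}\max\Pr\big[\,t_j^{3/4}|w^{t_j}_{k_{jr}}|\le\delta\text{ for all }j\le J,\ r\le N\big].\tag{8}$$
The maximum is over separated tuples $(k_{jr})_{r\le N}$ in $W_{t_j}^N$. Fix such tuples.

**Step 3: smoothing.** With $l=t_j$ and $k=k_{jr}$, we have $l^{3/4}w^l_k=\sum_av_{jr}(a)x_a^2$, where
$$v_{jr}(a)=l^{3/4}\big(\tilde s^l_{k+1}p_l(a-k)-\tilde s^l_kp_l(a-k-1)\big).$$
Regularity of $\tilde x$ and (5) give $\|v_{jr}\|_\infty\le C\ell^{-1/4}$. For $\xi=(\xi_1,\dots,\xi_J)\in(\mathbb R^N)^J$, put $V_j=\sum_r\xi_{jr}v_{jr}$ and $V=\sum_jV_j$.

The nonnegative function
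$$\Big(\frac{\sin(z/2\delta)}{z/2\delta}\Big)^2=\delta\int(1-\delta|\zeta|)_+e^{\mathrm i\zeta z}\,d\zeta$$
is at least $0.9$ for $|z|\le\delta$. Take a product of $NJ$ copies. The probability on the right of (8) is then at most
$$(C\delta)^{NJ}\int_{\|\xi\|_\infty\le1/\delta}\prod_a\big|\mathbb Ee^{\mathrm iV(a)x_a^2}\big|\,d\xi\ \le\ (C\delta)^{NJ}\int_{\|\xi\|_\infty\le1/\delta}e^{-c\|V\|_2^2}\,d\xi.\tag{9}$$
The last inequality holds because $\|V\|_\infty\le CNJ\ell^{-1/8}\to0$ and $\operatorname{Var}(x_a^2)>0$.

**Step 4: one scale.** Let $\Omega_j=[t_j^{-1/2},2t_j^{-1/2}]$. We claim that for all $\xi_j\in\mathbb R^N$,
$$\|\hat V_j\|_{L^2(\Omega_j)}\ge\ell^{-1/16}\|\xi_j\|_2.\tag{10}$$
Write $l=t_j$ and $k_r=k_{jr}$. Then $\hat V_j=l^{3/4}\hat p_1^{\,l}\Phi$, where
$$\Phi(\omega)=\sum_r\xi_{jr}\big(\tilde s^l_{k_r+1}e^{\mathrm ik_r\omega}-\tilde s^l_{k_r}e^{\mathrm i(k_r+1)\omega}\big),$$
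and $|\hat p_1|^l\ge c$ on $\Omega_j$.

Let $u=1/(\Lambda\sqrt l)$. The operator $D_k\Phi(\omega)=e^{-\mathrm iku}\Phi(\omega+u)-\Phi(\omega)$ multiplies $e^{\mathrm ik'\omega}$ by $e^{\mathrm i(k'-k)u}-1$. Any two of the $2N$ frequencies of $\Phi$ satisfy $u|k'-k|\le3$, so this multiplier has modulus at least $u|k'-k|/2$.

Fix $r$ and apply $D_k$ for all $2N-1$ frequencies $k\ne k_r$. Only the term of frequency $k_r$ remains. The frequency $k_r+1$ contributes a factor of modulus at least $u/2$. By separation, each other frequency contributes at least $1/(4\Lambda^3)$. The result therefore has constant modulus at least $\frac14|\xi_{jr}|u(4\Lambda^3)^{-2N}$.

The result is also a combination of translates $\Phi(\omega+iu)$, $0\le i<2N$, with coefficients of total modulus at most $4^N$. If $\omega$ is in the left half of $\Omega_j$, all these arguments stay in $\Omega_j$. Taking $L^2$ norms over that half gives
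$$\|\Phi\|_{L^2(\Omega_j)}\ge c\,l^{-3/4}\Lambda^{-1}(8\Lambda^3)^{-2N}|\xi_{jr}|.$$
Choose $r$ with $|\xi_{jr}|\ge\|\xi_j\|_2/\sqrt N$. For large $\ell$ we obtain $\|\hat V_j\|_{L^2(\Omega_j)}\ge\Lambda^{-8N}\|\xi_j\|_2$, which implies (10).

**Step 5: all scales.** Since $t_{j+1}/t_j\ge\Lambda/2$, the intervals $\Omega_j$ are disjoint. For $j'>j$ and $\|\xi\|_\infty\le1/\delta$, we have $|\hat V_{j'}|\le\ell^Ce^{-c\Lambda}$ on $\Omega_j$. Parseval's identity therefore gives
$$\|V\|_2^2\ge\frac1{4\pi}\sum_{j=1}^J\|\hat V_1+\dots+\hat V_j\|_{L^2(\Omega_j)}^2-1.$$
By (10), for every fixed function $\psi$,
$$\int_{\mathbb R^N}\exp\big(-c\|\psi+\hat V_j\|_{L^2(\Omega_j)}^2\big)\,d\xi_j\le(C\ell^{1/16})^N.$$
Integrating in the order $\xi_J,\dots,\xi_1$ bounds (9) by $(C\ell^{-1/16})^{NJ}$. Hence every block has a flat layer with probability at most
$$\ell^{2J}\big(C\Lambda^2\ell^{-1/16}\big)^{NJ}\le\ell^{-NJ/20}.$$
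Since $NJ\ge c\log^2\ell/(\log\log\ell)^2$, the theorem follows. $\square$

## C Omitted Details in Section 3

Flipping pixel $0$ affects only the *cone* of sites $(l,k)$ with $l\le L$ and $-(q-1)l\le k\le0$. These sites depend only on pixels $|a|\le qL$, which are distinct because $d\ge3qL$. In the proof of Theorem 3.1 we may therefore compute differences on $\mathbb Z$.

### C.1 Proof of Theorem 3.1 (Upper Bound)

Let $M$ be the largest of the $x_a^2$ and $\tilde x_a^2$ with $|a|\le qL$. Then $g^l_k\le M$ on the cone.

For every choice of signs, $\Sigma^l\le Ag^{l-1}$, and hence $\kappa'(\rho^l)\le1-\alpha^l/\pi$. The mean value theorem gives $|\Delta\Gamma^l|\le P_l|\Delta\Gamma^{l-1}|$, so
$$|\Delta\Sigma^l|\le2M\,AP_{0,l-1}e_0.$$
We also have $|\Delta\Gamma^l|\le|\Delta\Sigma^l|\le2g^l$ and $|A\Theta^{l-1}|\le lg^l$. Combining these with (2) and (3),
$$|\Delta\Theta^l|\le P_l|\Delta\Theta^{l-1}|+3l\sqrt{g^l|\Delta\Sigma^l|}\le P_l|\Delta\Theta^{l-1}|+E^l,$$
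where $E^l=5lM\sqrt{AP_{0,l-1}e_0}$. With $E^0=2Me_0$, iteration gives
$$d\,|\Delta K|\le\sum_{l=0}^L\|P_{l,L}E^l\|_1.$$

Let $\ell=\lfloor L^{1/4}\rfloor$. Let $Z_*\le1$ be the largest of the $Z(k,\ell)$ and $Z(k,\ell^2)$ with $|k|\le qL$. Each $E^l$ is supported on at most $qL$ sites of the cone.

- If $l>\ell^2$, then $\|AP_{0,l-1}e_0\|_1\le Z_*$, so $\|E^l\|_1\le CL^2M\sqrt{Z_*}$.
- If $l\le\ell^2$, then $P_{l,L}$ contains the factor $P_{\ell^2,\ell^4}$, so $\|P_{l,L}E^l\|_1\le Z_*\|E^l\|_1\le CL^2MZ_*$.

Therefore $d|\Delta K|\le CL^3M\sqrt{Z_*}$. Since $\mathbb EM^4\le CL$, Cauchy–Schwarz gives
$$d^2\,\mathbb E(\Delta K)^2\le CL^7\big(\mathbb EZ(0,\ell)+\mathbb EZ(0,\ell^2)\big)^{1/2}.$$
Theorem B.1 and Lemma A.1 yield $d\lambda_{\rm sgn}\le\varepsilon_L$. Since $\Pi x_0=x_0$, we have $\lambda_{\rm lin}\le\lambda_{\rm sgn}$.

Now suppose $\operatorname{sign}(x_0)F(x)\ge1$ with probability at least $0.9$. Then $\frac12|F(x)-F(x^\flat)|\ge1$ with probability at least $0.8$, so $\|\Pi F\|^2\ge0.8$. Lemma A.1 gives $\|F\|_{\mathcal H}^2\ge0.8\,d/\varepsilon_L$. $\square$

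### C.2 Proof of Theorem 3.1 (Lower Bound)

Let $l_*=\lceil\log^3L\rceil$, let $\mu=(q-1)/2$, and define
$$\mathcal P(r)=\big\{(l,k):l_*\le l\le L,\ |k+\mu l|\le r\sqrt{l\log L}\big\}.$$
By Hoeffding's inequality, there is a constant $R$ such that a sum of at most $l$ centered steps exceeds $R\sqrt{l\log L}$ in modulus with probability at most $L^{-5}$. For large $L$, the set $\mathcal P(6R)$ lies in the cone.

Let $\mathcal G$ be the set of inputs such that $|x_0|\ge c_0$, $\ x_a^2\le L$ for $|a|\le qL$, and $s^l_k\in[\frac12,\frac32]$ on $\mathcal P(6R)$. By (6), $\Pr[\mathcal G]\ge0.95$ for a small constant $c_0$ and large $L$.

**Lemma C.1.** *The set $\mathcal G$ can be partitioned into $\mathcal N\le\exp(C\log^3L)$ cells, each invariant under sign flips, such that any $x,\tilde x$ in the same cell satisfy $|s^l_k-\tilde s^l_k|\le2/L$ on $\mathcal P(3R)$.*

*Proof.* Fix a level $\lambda=2^il_*\le L$, and consider the sites $(\lambda,k)\in\mathcal P(6R)$. For $x\in\mathcal G$, let $v_a=x_a^2\mathbf 1_{|a|\le qL}$. Then $|\hat v|\le3qL^2$ and
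$$s^\lambda_k=\frac1{2\pi}\int_{-\pi}^\pi\hat v(\omega)\,\hat p_1(-\omega)^\lambda e^{-\mathrm ik\omega}\,d\omega.$$
Frequencies $|\omega|>C\sqrt{\log L/\lambda}$ contribute at most $L^{-2}$. For the remaining ones, $|(k+\mu\lambda)\omega|\le C\log L$. There we can replace $e^{-\mathrm i(k+\mu\lambda)\omega}$ by a Taylor polynomial of degree $O(\log L)$, with error at most $L^{-5}$.

On these sites, $s^\lambda$ is thus within $2L^{-2}$ of a real polynomial in $k$ of degree $O(\log L)$ and sup norm at most $2$. By the volume bound in dimension $O(\log L)$, such polynomials are covered by $\exp(C\log^2L)$ sup-norm balls of radius $1/(4L)$.

At each of the $O(\log L)$ levels, assign to $x$ the first ball containing its polynomial. These assignments depend only on $x^2$, and they define the cells. Within a cell, $|s^\lambda_k-\tilde s^\lambda_k|\le1/L$ at all the sites considered.

Finally, take $(l,k)\in\mathcal P(3R)$ with $\lambda\le l<2\lambda$. Then $s^l_k=\mathbb Es^\lambda_{k'}$, where $k'$ is $k$ plus $l-\lambda$ steps. Since $3\sqrt2+1<6$, we have $(\lambda,k')\in\mathcal P(6R)$ except with probability $L^{-5}$. Hence $|s^l_k-\tilde s^l_k|\le1/L+L\cdot L^{-5}$. $\square$

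**Lemma C.2.** *If $x,\tilde x$ lie in the same cell, then $\arccos\rho^l_k\le C\log L/l$ for all $(l,k)\in\mathcal P(R)$ with $l\ge2l_*$.*

*Proof.* Define
$$H^i=\tfrac12(s^i+\tilde s^i)-\Sigma^i=g^i(1-\rho^i)+\tfrac12\big(\sqrt{s^i}-\sqrt{\tilde s^i}\big)^2.$$
By (2), $H^{i+1}=AQ^i$, where $Q^i=H^i-g^i(\kappa(\rho^i)-\rho^i)$. At all sites on which $(l,k)$ depends, $Q^i\le H^i\le2L$.

Put $\gamma=10\log L/l\in[1/L,1)$. By (3) and Young's inequality, $\kappa(\rho)-\rho\ge\gamma(1-\rho)-C\gamma^3$. On $\mathcal P(3R)$ we have $g^i\le\frac32$, and Lemma C.1 gives $g^i(1-\rho^i)\ge H^i-L^{-2}$. Hence
$$Q^i\le(1-\gamma)H^i+C\gamma^3\quad\text{on }\mathcal P(3R).$$

Expand $H^l_k$ backward through $r=\lfloor l/2\rfloor$ layers, along the walk that adds one step per layer. Since $2\sqrt2<3$, this walk stays in $\mathcal P(3R)$ except with probability $L^{-4}$. Stopping it at its first exit gives
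$$H^l_k\le2L(1-\gamma)^r+C\gamma^2+2L\cdot L^{-4}\le C\gamma^2.$$
As $g^l_k\ge\frac12$, we conclude that $1-\rho^l_k\le C\gamma^2$. $\square$

We now finish the proof. Use subscripts $\pm$ for the values obtained when $x_0\tilde x_0$ is set to $\pm|x_0\tilde x_0|$. Convexity of $\kappa$ gives
$$\Gamma^l_+-\Gamma^l_-\ge\kappa'(\rho^l_-)\,A(\Gamma^{l-1}_+-\Gamma^{l-1}_-)\ge0.\tag{11}$$
In particular, $D:=K^{\rm out}_+-K^{\rm out}_-\ge0$ for all inputs.

Suppose $x,\tilde x$ lie in the same cell. At the $q$ sites of the cone in layer $1$, we have $\Sigma^1_+-\Sigma^1_-\ge c$ and $g^1\le L$. By convexity and (3),
$$\kappa(\rho+v)-\kappa(\rho)\ge\kappa(-1+v)\ge v^{3/2}/4.$$
Hence $\Gamma^1_+-\Gamma^1_-\ge cL^{-1/2}Ae_0$. Iterating (11) along the walk $Y$ with $Y_0=0$ gives
$$dD\ge cL^{-1/2}\,\mathbb E_Y\prod_{l=2}^L\kappa'\big((\rho^l_-)_{Y_l}\big).\tag{12}$$
Every factor is at least $\frac12$, since $\rho^l\ge0$ for $l\ge2$. With probability at least $\frac12$, the walk lies in $\mathcal P(R)$ at all layers $l\ge l_*$. Lemma C.2 then gives
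$$dD\ge cL^{-1/2}\,2^{-2l_*}\prod_{l=2l_*}^L\Big(1-\frac{C\log L}l\Big)\ge e^{-C\log^3L}.$$

Let $F_0(x)=\mathbb E_{\tilde x}[K^{\rm out}(x,\tilde x)\tilde x_0]$. Averaging over the sign of $\tilde x_0$ gives
$$\operatorname{sign}(x_0)F_0(x)=\tfrac12\mathbb E_{\tilde x}\big[|\tilde x_0|D\big]\ge0.$$
With probability at least $0.9$, the input $x$ lies in a cell of probability at least $0.05/\mathcal N$. For such $x$, we have $|x_0|\ge c_0$ and $\operatorname{sign}(x_0)F_0(x)\ge e^{-C\log^3L}/d$. By (4),
$$\lambda_{\rm lin}\ge\mathbb E[x_0F_0(x)]\ge e^{-C\log^3L}/d.$$
Also $\|F_0\|_{\mathcal H}^2\le\mathbb E[x_0F_0(x)]\le\lambda_{\rm lin}\le1/d$. So $F=de^{C\log^3L}F_0$ gives the upper bound in the margin statement.

**The hypercube.** Here $g^l\equiv1$. By (3), $v_l=\max_k(1-\rho^l_k)$ satisfies $v_{l+1}\le v_l-v_l^{3/2}/4$. Thus $v_{l+1}^{-1/2}\ge v_l^{-1/2}+\frac18$, and $v_l\le64/l^2$. Inequality (12) now holds for all inputs, with $l$-th factor at least $\max\{\frac12,1-C/l\}$. Hence $d\lambda_{\rm lin}\ge\frac d2\,\mathbb ED\ge L^{-C}$. $\square$

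### C.3 Proof of Theorem 3.2 and Corollary 3.3

Part (i) follows from Lemmas A.1 and A.2 and Theorem 3.1. The same results give part (ii) once we show that $\lambda_{\min}(\mathbf K)\ge L^{-8}$ with high probability.

For two inputs put $u^l=g^l-\Gamma^l\ge0$. Then $g^l(1-\rho^l)\ge Au^{l-1}$ and $A^lu^0\le2g^l$. We claim that
$$u^l\ge\frac{(1-1/L)^l}{2L^2}A^lu^0.$$
This holds for $l=0$. If it holds for $l-1$, then
$$1-\rho^l\ge v:=\frac{(1-1/L)^{l-1}A^lu^0}{2L^2g^l},\qquad v\le L^{-2}.$$
By (3), $u^l\ge g^l(1-\kappa(1-v))\ge g^lv(1-1/L)$, which proves the claim. In particular,
$$1-\rho^L\ge cL^{-2}A^Lu^0/g^L.$$

For independent inputs, the entries $u^0_a=|x_a\tilde x_a|-x_a\tilde x_a$ are i.i.d. and subexponential, with mean $(\mathbb E|x_a|)^2>0$. By (5) and Bernstein's inequality, $(A^Lu^0)_k\ge c$ except with probability $2e^{-c\sqrt L}$.

Combine this with (6), and take a union bound using $nd\le\exp(L^{1/3})$. With high probability, for all $k$, every training input has $s^L_k\in[\frac12,\frac32]$, and every pair of different samples has $0\le\rho^L_k\le1-c/L^2$.

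Take $r=2L^3$. For each $k$, the matrix of the kernel $(\rho^L_k)^r$ has unit diagonal and off-diagonal entries in $[0,e^{-cL}]$. Since $e^{-cL}\le1/(2n)$, this matrix is at least $I/2$. By (4),
$$\mathbf K\succeq\tfrac14\kappa_rI\succeq cL^{-15/2}I\succeq L^{-8}I.$$

The first case of Corollary 3.3 follows from Theorem 3.1, because $\log^3L=o(\log d)$. In the second case, $nd\le\exp(L^{1/3})$ and $\varepsilon_LL^8=d^{-\omega(1)}$, so part (ii) applies. $\square$

### C.4 Proof of Theorem 3.4

Constants in this proof may also depend on $j$.

**Step 1: the target.** Let $\sigma^2=\operatorname{Var}(s^{L-1}_1-s^{L-1}_0)$ and $z_a=(x_a^2-1)/\sqrt{\operatorname{Var}(x_a^2)}$. Write
$$G=\frac{s^{L-1}_1-s^{L-1}_0}\sigma=\sum_a\gamma_az_a.$$
By (5), $\sigma\asymp L^{-3/4}$, $\|\gamma\|_2=1$ and $\|\gamma\|_\infty\le CL^{-1/4}$. Define
$$h=\sqrt{j!}\sum_{a_1<\dots<a_j}\ \prod_{i=1}^j\gamma_{a_i}z_{a_i}.$$
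Then $1-\binom j2\|\gamma\|_\infty^2\le\|h\|^2\le1$. A monomial of degree below $2j$ has degree at most one in at least one of $x_{a_1},\dots,x_{a_j}$. Since $\mathbb Ez_a=\mathbb Ez_ax_a=0$, it is orthogonal to $h$.

By Newton's identities, $h$ is a fixed polynomial in the power sums $\pi_r=\sum_a(\gamma_az_a)^r$ with $r\le j$. The first of these is $G$, which has bounded moments of every order. In every fixed $L^p$, the Marcinkiewicz–Zygmund inequality gives $\pi_2=1+O(\|\gamma\|_\infty)$. The triangle inequality gives $\pi_r=O(\|\gamma\|_\infty)$ for $r\ge3$. Substitute $1$ and $0$ for these sums. By Hölder's inequality, we obtain a fixed polynomial $P$ of degree $j$ with
$$\|h-P(G)\|\le CL^{-1/4}.$$

**Step 2: an approximation in $\mathcal H$.** Put $s=s^L_0$ and $u_i=(s^{L-1}_i/s)^{1/2}$ for $i=0,1$. Since $\Gamma^{L-1}_i\succeq g^{L-1}_i/\pi$, we have $\rho^L_0\succeq u_i\otimes u_i/(\pi q)$. Apply (4) with $r=2(a+b)$, together with the Schur product theorem. This gives
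$$\big\|\sqrt s\,u_0^{2a}u_1^{2b}\big\|_{\mathcal H}^2\le Cd\qquad(a+b\le j).$$
Since $G/s=(u_1^2-u_0^2)/\sigma$, the function $\bar h=\sqrt s\,P(G/s)$ satisfies
$$\|\bar h\|_{\mathcal H}^2\le CdL^{3j/2}.$$

On $\{|s-1|\le\frac12\}$ we have $|\bar h-P(G)|\le C|s-1|(1+|G|^j)$. Moreover, $s-1=O(L^{-1/4})$ in every fixed $L^p$. The complementary event has probability at most $4e^{-c\sqrt L}$. Its contribution is negligible, because $|G/s|\le q/\sigma$ always. Hence $\|h-\bar h\|^2\le CL^{-1/2}$.

**Step 3: training.** Let $\tau=\eta t$. Let $\mathbf b$, $\mathbf h$ and $\bar{\mathbf h}$ be the vectors of training values of $\beta^\top x$, $h$ and $\bar h$. Separating diagonal from off-diagonal terms gives
$$\mathbb E[\mathbf b^\top\mathbf K\mathbf b]/n^2\le\lambda_{\rm lin}+CL/n.$$
By the inequalities of Markov and Chebyshev, with high probability
$$\operatorname{Tr}\mathbf K\le4Ln,\qquad\|y\|^2\le Cn,\qquad\frac{\|\mathbf h-\bar{\mathbf h}\|^2}n\le\frac C{\sqrt L},\qquad\frac{\mathbf b^\top\mathbf K\mathbf b}{n^2}\le C\Big(\frac{\varepsilon_L}d+\frac Ln\Big).$$
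The first bound shows that Lemma A.2 applies. Decompose
$$Sy-\mathbf h=S\mathbf b-(I-S)\bar{\mathbf h}-(I-S)(\mathbf h-\bar{\mathbf h}).$$
For $\tau$ in the stated window, the lemma gives $\|f_t\|_{\mathcal H}^2\le C\tau$ and
$$\frac{\|Sy-\mathbf h\|^2}n\le C\Big(\frac{\tau\varepsilon_L}d+\frac{\tau L}n+\frac{dL^{3j/2}}\tau+\frac1{\sqrt L}\Big)\le\frac C{\sqrt L}.$$

Finally, we use the Rademacher bound of Bartlett and Mendelson (2002). Take a $2$-Lipschitz loss with values in $[0,1]$. With high probability, uniformly over $\|f\|_{\mathcal H}^2\le B$, the population loss exceeds the empirical loss by at most $C\sqrt{B\,\mathbb EK(x,x)/n}+C/\sqrt n$. Apply this to $\min\{(f(x)-h(x))^2,1\}$ with $B=C\tau$. The added error is at most $C\sqrt{\tau L/n}\le CL^{-1/2}$. $\square$

## D Omitted Details in Section 4

*Proof of Proposition 4.1.* The $d$ coordinate functions are orthonormal, so $d\lambda_{\rm lin}\le\operatorname{Tr}T=\mathbb EK(x,x)=2$.

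Let $b\in\mathbb R^d$ be a combination of Fourier modes with $0<|\omega|\le1/q$. Such vectors form a space of dimension $2\lfloor d/(2\pi q)\rfloor$. They satisfy $\sum_ab_a=0$ and $\|Ab\|\ge\cos(\frac12)\|b\|$.

Put $h=\sum_ab_a(x_a^2-1)/\sqrt2$, so that $\|h\|=\|b\|$. This function is even, and hence orthogonal to linear functions. By permutation symmetry and $\sum_ab_a=0$, it is also orthogonal to functions of $\|x\|$.

The function $F_k=\sqrt{s^1_k}$ is $1$-homogeneous and symmetric in the $q$ pixels of its patch. Gaussian integration by parts gives
$$\sum_a\mathbb E[(x_a^2-1)F_k]=\mathbb E[x^\top\nabla F_k]=\mathbb EF_k.$$
Hence $\langle h,F_k\rangle=(Ab)_k\,\mathbb EF_0/\sqrt2$. Also $\mathbb EF_0\ge\mathbb E|x_0|=\sqrt{2/\pi}$. Using (4) with $r=0$,
$$\langle h,Th\rangle\ge\frac1{\pi d}\sum_k\langle h,F_k\rangle^2\ge\frac{\cos^2(1/2)}{\pi^2d}\|b\|^2\ge\frac{\|h\|^2}{13d}.$$

For the last claim, fix such an $h$ with $\|h\|=1$, and note that $\mathbb Eh^4\le C$. We have
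$$\frac{\mathbf h^\top\mathbf K\mathbf h}{n^2}=\Big\|\frac1n\sum_ih(x^{(i)})K(x^{(i)},\cdot)\Big\|_{\mathcal H}^2.$$
The average inside the norm has mean $Th$, with $\|Th\|_{\mathcal H}^2\ge1/(13d)$. Its variance is at most $\mathbb E[h^2K(x,x)]/n\le C/n$. The corresponding average for $K'$ has mean zero and variance at most $C/n$.

For $n\ge Cd$, Markov's inequality therefore gives $\mathbf h^\top(\mathbf K-\mathbf K')\mathbf h\ge cn^2/d$ and $\|\mathbf h\|^2\le Cn$ with high probability. Dividing these bounds proves the claim. $\square$
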